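\documentclass{siamltex}
\usepackage{fullpage,enumerate,amsmath,amssymb}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\tow}{\mathop{\rm tow}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cQ{\mathcal{Q}}
\def\norm#1{\|#1\|}
\def\fprod#1{\left\langle#1\right\rangle}

\title{Divergence and Tower-Type Slow Convergence of Primal Augmented Lagrangian Iterates on Second-Order Cone Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Aybat and Iyengar proved that the multipliers of their augmented Lagrangian algorithm ALCC converge, and that all limit points of its primal iterates are optimal. We construct second-order cone programs (SOCPs) that limit how far the primal statement can be strengthened. In all of them only linear equations are dualized, the Lagrange multiplier is unique, and each subproblem has a unique solution, which is computed exactly. For each $d\geq 2$ we give a strictly complementary SOCP with $3d+5$ variables with the following property. For \emph{any} penalties with $\sum_k\mu_k=\infty$, the primal iterates converge, but they stay more than $1/82$ away from their limit until the iteration count reaches a tower of $d$ twos. This happens although the multipliers converge superlinearly when $\mu_k\to\infty$. We also give SOCPs with two equations on which the primal iterates diverge. Divergence occurs under the classical infeasibility-based penalty rule with its customary parameters, and under alternating relative perturbations of the geometric ALCC penalties that decay like any prescribed power of $k$. We leave open whether divergence on an SOCP is possible with exactly geometric penalties.
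\end{abstract}

\section{Introduction}
In this paper we study the primal iterates of the augmented Lagrangian method for conic convex problems
\begin{equation}
\label{eq:P}
(P):\quad p^*=\min\big\{p(x):\ Ax-b\in\cK,\ x\in\chi\big\},
\end{equation}
where $p$ is a closed convex function, $A\in\reals^{m\times n}$, $\cK$ is a closed convex cone, and $\chi$ is a compact convex set. Aybat and Iyengar~\cite{AI} proposed an inexact version of the method, called ALCC, whose penalty parameters $\mu_k$ increase to infinity. For $\mu_k=\beta^k\mu_0$ with $\beta>1$, and assuming that a Lagrange multiplier exists, they proved three facts: the dual iterates converge to a multiplier, the infeasibility and the objective error are $\cO(\mu_k^{-1})$, and all limit points of the primal iterates are optimal. They remarked, without giving an example, that the primal sequence need not converge.

Divergence is easy to arrange if one may choose among many exact or approximate solutions of a subproblem. A variable that affects neither the objective nor the constraint $Ax-b\in\cK$ can be made to alternate. We ask what happens when no such choice is available and the data are as tame as those of an SOCP. Must the primal iterates converge? When they do, does the fast convergence of the multipliers give them any rate?

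\subsection{Special cases}
All our examples belong to the following special cases of $(P)$ and of ALCC.

\textbf{\emph{Second-order cone programs:}} We call $(P)$ an SOCP if $p$ is linear, $\cK=\{0\}$, and the compact set $\chi$ is described by finitely many linear and second-order cone constraints. Such a problem is also a semidefinite program. For $\mu\geq0$ let
\[
\cL_\mu(x,y):=p(x)-\fprod{y,Ax-b}+\frac{\mu}{2}\norm{Ax-b}_2^2,\qquad g_0(y):=\min_{x\in\chi}\cL_0(x,y).
\]
A multiplier is a vector $y^*$ with $g_0(y^*)=p^*$. We call the SOCP \emph{regular} if it has a feasible point in the relative interior of $\chi$ and exactly one multiplier.

\textbf{\emph{Exact subproblem solutions:}} Given positive penalties $\{\mu_k\}$, the iterates are defined by $y_1=0$ and
\begin{equation}
\label{eq:alm}
x_k\in\argmin_{x\in\chi}\cL_{\mu_k}(x,y_k),\qquad y_{k+1}=y_k-\mu_k(Ax_k-b),\qquad k\geq1.
\end{equation}
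An exact minimizer passes the ALCC stopping test for every tolerance. Hence, when $\mu_k\nearrow\infty$, \eqref{eq:alm} is an admissible run of ALCC, and tightening the tolerances cannot exclude the behavior described below. We make no claim about the iterates produced by a particular inexact inner solver.

\subsection{Notation}
We write $\chi^*$ for the optimal set of $(P)$ and $d_S(x)$ for the Euclidean distance from $x$ to $S$. Inequalities between vectors are componentwise. Iterated logarithms and towers are defined by
\[
L_1(k):=1+k,\quad L_{j+1}(k):=1+\log L_j(k),\qquad \tow(1):=2,\quad \tow(j+1):=2^{\tow(j)}.
\]
For an integer $q\geq2$ let
$\cQ_q:=\{(u,s,w)\in\reals^3:\ s\geq0,\ w\geq0,\ |u|^q\leq s^{q-1}w\}$.
Thus $\cQ_2$ is a rotated second-order cone.

\subsection{New results}
In each of the following results the SOCP is regular and every subproblem in \eqref{eq:alm} has a unique solution.
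\begin{enumerate}[(a)]
\item For each $d\geq2$ there is a strictly complementary SOCP with $3d+5$ variables on which, for all penalties with $\sum_k\mu_k=\infty$, the iterates converge to a point $\bar x$, but $\norm{x_k-\bar x}_2\geq L_d(k)^{-2}/26$ for all $k$, and $\norm{x_k-\bar x}_2>1/82$ for all $k<\tow(d)$ (Theorem~\ref{thm:tower}).
\item For each $B\geq4$ there is an SOCP on which, for all penalties with $\mu_1\leq B$ and $1\leq\mu_{k+1}/\mu_k\leq B$, the sequence $\{x_k\}$ converges if, and only if, $\mu_k/(\mu_1+\dots+\mu_k)$ converges (Theorem~\ref{thm:iff}). For $B=16$ and $\mu_1\leq16$, it diverges under the classical rule that multiplies the penalty by $10$ unless the infeasibility has dropped by a factor of $4$ (Corollary~\ref{cor:rule}).
\item For each $\beta>1$ there is an SOCP on which $\{x_k\}$ has two distinct limit points whenever $\mu_k=\beta^k\mu_0\exp((-1)^k\epsilon_k)$ with $0<\epsilon_k\to0$ and $\epsilon_{k+1}/\epsilon_k\to1$ (Theorem~\ref{thm:perturb}).
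\end{enumerate}
\smallskip

\noindent Result (a) covers the geometric ALCC penalties, constant penalties, and adaptive rules that keep the penalty away from zero. For $d=5$ the problem has $20$ variables and $6$ equations, and at least $2^{65536}$ iterations are needed to come within $1/82$ of the limit. On the same problem, ALCC drives $\norm{y_k-y^*}_2$ and $d_{\chi^*}(x_k)$ to zero faster than any geometric sequence. The slow motion is therefore along the optimal set. Results (b) and (c) show that, under the general ALCC requirement $\mu_k\nearrow\infty$, optimality of limit points cannot be upgraded to convergence. By (c), this remains true for penalties whose relative deviations from a geometric sequence are summable.

\subsection{Previous work}
The operation count in \cite{AI} has since been settled. Xu~\cite{Xu} removed its logarithmic factor, and Ouyang and Xu~\cite{OX} proved a matching $\Omega(\epsilon^{-1})$ lower bound. For linear equations, Sujanani, Ghadimi and Wolkowicz~\cite{SGW} obtained the same order for approximate KKT points. These results concern residuals, and not the convergence of the primal sequence.

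Rockafellar~\cite{R76} analyzed the multiplier update as a proximal point iteration on the dual function, and we use this interpretation throughout. He also showed that the primal iterates do converge if a proximal term in $x$ is added to the subproblems. Without that term, the available results for problems with many solutions concern limit points, residuals, or the distance to the optimal set. Cui, Sun and Toh~\cite{CST} proved R-superlinear convergence of the KKT residuals under dual quadratic growth. Liao, Ding and Zheng~\cite{LDZ} proved that the distance to the primal optimal set decreases linearly for strictly complementary semidefinite programs with bounded solution sets. Li, Rockafellar and Sun~\cite{LRS} recently gave conditions under which the primal iterates are bounded and have optimal limit points. Result (a) shows that, in the setting of $(P)$, the distance to the optimal set cannot be replaced by the distance to the limit in such rate statements. Slow phases of other first-order methods on conic programs are studied by Kang and Yang~\cite{KY}.

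Gilbert, Gonzaga and Karas~\cite{GGK} and Bolte and Pauwels~\cite{BP} constructed smooth convex problems on which central paths or standard algorithms oscillate. Those constructions build infinitely many oscillations into the data, which is impossible in an SOCP. Indeed, the central path of a semidefinite program always converges~\cite{HKR}, and it does so at a power rate in the barrier parameter~\cite{BM}. The same holds for the quadratic penalty method on an SOCP whenever its subproblems have unique solutions, because a bounded semialgebraic function of $\mu$ has a Puiseux expansion at infinity. The behavior in (a)--(c) is thus caused by the multiplier update. We know of no earlier semialgebraic example in which \eqref{eq:alm} has unique subproblem solutions and diverges, and of no earlier lower bound of type (a).

Two ingredients of our constructions are known. Writing a convex function as a minimum of perspective functions over a set of weights is a standard device; see Bach et al.~\cite{BJMO}. Iterated logarithms occur in the asymptotics of certain gradient flows, as shown by Haiden, Katzarkov, Kontsevich and Pandit~\cite{HKKP}. In our example each new logarithm arises as in the classical Abel--Dini theorem, by dividing the terms of a divergent series by its partial sums.

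\section{Preliminaries}
In Section~\ref{sec:family} we define a family of problems that contains all our examples. In Section~\ref{sec:dual} we compute its dual function and reduce \eqref{eq:alm} to an explicit recursion.

\subsection{A family of second-order cone programs}
\label{sec:family}
A member of the family is specified by a vector $y^*\in(0,1]^m$, a number $M>0$, a nonempty compact set $\Omega$ described by linear and second-order cone constraints, and a finite list of \emph{terms} $(i_l,q_l,w_l)$. Here $i_l$ is the index of an equation, $q_l\in\{2,3,4,6,8\}$, and $w_l:\Omega\to[0,M]$ is affine and not identically zero. Every equation index occurs in at least one term. The variable is $x=(u,s,\omega)$, and we set $b=0$,
\begin{equation}
\label{eq:family}
\begin{gathered}
(Ax)_i:=\sum_{l:\,i_l=i}u_l,\qquad p(x):=\fprod{y^*,Ax}+\sum_l\frac{q_l-1}{q_l}\,s_l,\\
\chi:=\big\{(u,s,\omega):\ \omega\in\Omega,\ (u_l,s_l,w_l(\omega))\in\cQ_{q_l}\mbox{ and } s_l\leq M\mbox{ for all } l\big\}.
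\end{gathered}
\end{equation}
If all $q_l=2$, this is an SOCP as written. Otherwise we use a standard lifting (cf.~\cite{BN}).

\begin{lemma}
\label{lem:lift}
For $q\in\{3,4,6,8\}$, the cone $\cQ_q$ is the projection of a set described by linear and second-order cone constraints. The auxiliary variables are bounded when $s$ and $w$ are bounded, tend to zero when $s\to0$ with $w$ bounded, and are uniquely determined when $|u|^q=s^{q-1}w$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

The auxiliary variables occur in neither $p$ nor $A$, so the lifting does not change the iterates in the original variables. We will see that all iterates satisfy $|u_l|^{q_l}=s_l^{q_l-1}w_l$, and that $s\to0$ when $\sum_k\mu_k=\infty$. Hence uniqueness of the subproblem solutions, convergence, and divergence all pass to the lifted SOCP. So does regularity, because a projection maps the relative interior of a convex set onto the relative interior of its image. We therefore work with \eqref{eq:family}.

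\subsection{The dual function and the iterates}
\label{sec:dual}
For $z\in\reals^m$ define
\[
f(z):=\max_{\omega\in\Omega}\ \sum_l\frac{w_l(\omega)}{q_l}\,|z_{i_l}|^{q_l},
\]
and let $\Omega(z)$ be the set of maximizers. Let $x(z,\omega)$ denote the point $(u,s,\omega)$ with
\begin{equation}
\label{eq:xz}
u_l=-w_l(\omega)\,|z_{i_l}|^{q_l-2}z_{i_l},\qquad s_l=w_l(\omega)\,|z_{i_l}|^{q_l}.
\end{equation}
All the $w_l$ are positive on the relative interior of $\Omega$. Therefore $f(z)>0$ for $z\neq0$.

\begin{lemma}
\label{lem:dual}
Suppose that $z=y^*-y$ satisfies $\norm{z}_\infty\leq1$. Then $g_0(y)=-f(z)$, and the minimizers of $\cL_0(\cdot,y)$ over $\chi$ are the points $x(z,\omega)$ with $\omega\in\Omega(z)$. Moreover, problem \eqref{eq:family} is regular, its multiplier is $y^*$, and $\chi^*=\{(0,0,\omega):\omega\in\Omega\}$.
\end{lemma}
\begin{proof}
We have $\cL_0(x,y)=\sum_l\big(z_{i_l}u_l+\frac{q_l-1}{q_l}s_l\big)$. For a scalar $\zeta$ and $(u,s,w)\in\cQ_q$, the weighted arithmetic--geometric mean inequality gives
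\[
\zeta u+\frac{q-1}{q}\,s\ \geq\ -\big(w|\zeta|^q\big)^{1/q}s^{(q-1)/q}+\frac{q-1}{q}\,s\ \geq\ -\frac{w|\zeta|^q}{q}.
\]
Equality holds throughout exactly when $s=w|\zeta|^q$ and $u=-w|\zeta|^{q-2}\zeta$. This $s$ is at most $M$ if $|\zeta|\leq1$ and $w\leq M$. Summing over $l$ and minimizing over $\omega$ proves the first claim.

On the feasible set, $p(x)=\sum_l\frac{q_l-1}{q_l}s_l$. Hence $p^*=0$, and $\chi^*$ is as stated. The concave function $g_0$ vanishes at $y^*$ and is negative at all other nearby points, so $y^*$ is the only multiplier. Finally, take $u=0$, all $s_l=M/2$, and $\omega$ in the relative interior of $\Omega$. This point is feasible and lies in the relative interior of $\chi$.
\end{proof}

\begin{lemma}
\label{lem:iter}
Apply \eqref{eq:alm} to \eqref{eq:family}, and let $z_k:=y^*-y_k$. For each $k\geq1$ the system
\begin{equation}
\label{eq:rec}
z_{k,i}=z_i\Big(1+\mu_k\sum_{l:\,i_l=i}w_l(\omega)\,|z_i|^{q_l-2}\Big)\ \mbox{ for all } i,\qquad \omega\in\Omega(z),
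\end{equation}
has a solution $(z,\omega)$. Every solution has $z=z_{k+1}$, and $0<z_{k+1}\leq z_k$. The minimizers of the $k$-th subproblem are exactly the points $x(z,\omega)$ for which $(z,\omega)$ solves \eqref{eq:rec}. If $\sum_k\mu_k=\infty$, then $z_k\to0$; in that case $\{x_k\}$ converges if, and only if, its $\omega$-component does.
\end{lemma}
\begin{proof}
We have $z_1=y^*$, so assume inductively that $z_k\in(0,1]^m$. The sum in the definition of $f$ is affine in $\omega$, and $\Omega(z)$ is convex. By Danskin's theorem, $\partial f(z)$ consists of the $z$-gradients of this sum for $\omega\in\Omega(z)$. Thus \eqref{eq:rec} is the optimality condition for minimizing $\mu_kf(z)+\frac12\norm{z-z_k}_2^2$, and it has a solution.

Let $(z,\omega)$ be any solution, and put $x=x(z,\omega)$. From \eqref{eq:rec} we get $0<z\leq z_k$ and $Ax=(z-z_k)/\mu_k$. Hence $y^+:=y_k-\mu_kAx$ equals $y^*-z$. Expanding the square gives, for all $x'\in\chi$,
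\[
\cL_{\mu_k}(x',y_k)-\cL_{\mu_k}(x,y_k)=\big[\cL_0(x',y^+)-\cL_0(x,y^+)\big]+\frac{\mu_k}{2}\norm{Ax'-Ax}_2^2.
\]
The bracket is nonnegative by Lemma~\ref{lem:dual}. So $x'$ solves the subproblem exactly when $Ax'=Ax$ and $x'=x(z,\omega')$ for some $\omega'\in\Omega(z)$, that is, when $(z,\omega')$ also solves \eqref{eq:rec}. In particular, $y_{k+1}=y^+$ and $z_{k+1}=z$.

Summing \eqref{eq:rec} over $i$ and using $0<z_{k+1,i}\leq1$ gives $\norm{z_k}_1-\norm{z_{k+1}}_1\geq\mu_kf(z_{k+1})$. If $\sum_k\mu_k=\infty$, then $f$ vanishes at the limit of the monotone sequence $\{z_k\}$, so that limit is zero. By \eqref{eq:xz}, the components $u$ and $s$ of $x_k$ tend to zero as well.
\end{proof}

\section{Primal iterates of ALCC}
We first prove the lower bound, which does not depend on how the penalties are chosen. We then turn to divergence.

\subsection{A tower-type lower bound}
Fix $d\geq2$ and index the equations by $i=0,\ldots,d$. Let $y_i^*=2^{-i}$ and $M=d+1$. Let $\Omega$ be the set of $\omega=(v_0,\ldots,v_d,\pi,t)$ with $v\geq0$, $\pi\geq0$, $0\leq t\leq1$, and
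\begin{equation}
\label{eq:Omega}
\sum_{j=0}^{d-2}v_j^2+\pi\leq1,\qquad v_{d-1}^2\leq\pi(1-t),\qquad v_d^2\leq\pi t.
\end{equation}
For each $i$ take the single term $(i,2,w_i)$, where $w_i:=v_0+\dots+v_i$. The result is an SOCP with $3d+5$ variables, which we denote by $(P_d)$.

This problem is strictly complementary. To see this, take an optimal point $(0,0,\omega)$ at which all inequalities defining $\Omega$ are strict. The only active constraints of $\chi$ are $(u_i,s_i,w_i)\in\cQ_2$. Each holds at a nonzero boundary point $(0,0,w_i)$ and has the nonzero dual vector $(0,\frac12,0)$.

\begin{theorem}
\label{thm:tower}
Apply \eqref{eq:alm} to $(P_d)$ with any positive penalties such that $\sum_k\mu_k=\infty$. Then every subproblem has a unique solution, and $\{x_k\}$ converges to some $\bar x\in\chi^*$. For all $k\geq1$,
\begin{equation}
\label{eq:fast}
\norm{y_{k+1}-y^*}_2\leq\frac{\norm{y_k-y^*}_2}{1+\mu_k/2},\qquad d_{\chi^*}(x_k)\leq2(d+1)\norm{y_{k+1}-y^*}_2,
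\end{equation}
whereas
\begin{equation}
\label{eq:slow}
\norm{x_k-\bar x}_2\geq\frac{1}{26\,L_d(k)^2}.
\end{equation}
Moreover, $\norm{x_k-\bar x}_2>1/82$ for all $k<\tow(d)$.
\end{theorem}
\begin{proof}
Consider one iteration, and write $z=z_k$, $z^+=z_{k+1}$ and $\mu=\mu_k$. Define the tail sums $S_j:=\sum_{i\geq j}(z_i^+)^2>0$. Every $\omega\in\Omega$ has $\norm{v}_2\leq1$, so
\[
\sum_iw_i(z_i^+)^2=\sum_jv_jS_j\leq\norm{S}_2.
\]
Equality holds exactly when $v=S/\norm{S}_2$. For this $v$, the constraints \eqref{eq:Omega} hold exactly when
\begin{equation}
\label{eq:readout}
\pi=v_{d-1}^2+v_d^2,\qquad t=\frac{v_d^2}{\pi}=\frac{S_d^2}{S_{d-1}^2+S_d^2}.
\end{equation}
Thus $\Omega(z^+)$ is a single point. By Lemma~\ref{lem:iter}, the subproblem has a unique solution, and $z_i=z_i^+(1+\mu w_i)$.

Next, we follow the ratios of consecutive coordinates. With $w_{-1}:=0$, define
\[
\gamma_i:=\frac{\mu v_i}{1+\mu w_{i-1}}\quad(0\leq i\leq d),\qquad
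E_i:=\Big(\frac{z_{i-1}}{z_i}\Big)^2,\quad E_i^+:=\Big(\frac{z^+_{i-1}}{z^+_i}\Big)^2\quad(1\leq i\leq d).
\]
Since $1+\gamma_i=(1+\mu w_i)/(1+\mu w_{i-1})$, for $1\leq i\leq d$ we have
\begin{equation}
\label{eq:ratios}
E_i^+=E_i(1+\gamma_i)^2,\qquad \gamma_i=\frac{v_i}{v_{i-1}}\cdot\frac{\gamma_{i-1}}{1+\gamma_{i-1}}.
\end{equation}
Each ratio $E_i$ starts at $4$ and increases with $k$. Consequently $(z_i^+)^2\leq S_i\leq\frac43(z_i^+)^2$, and
\begin{equation}
\label{eq:v}
\frac34\leq E_i^+\,\frac{v_i}{v_{i-1}}\leq\frac43,\qquad \gamma_i\leq\frac{v_i}{v_{i-1}}\leq\frac13\qquad(1\leq i\leq d).
\end{equation}
As $\norm{v}_2=1$, it follows that $w_i\geq v_0\geq\frac12$. This proves the first inequality in \eqref{eq:fast}. The second follows from \eqref{eq:xz}, which gives $|u_i|\leq Mz_i^+$ and $s_i\leq Mz_i^+$.

For $0\leq\gamma\leq\frac13$ we have $\gamma\leq1-(1+\gamma)^{-2}\leq2\gamma$. Apply this to $E_i^+-E_i=E_i^+\big(1-(1+\gamma_i)^{-2}\big)$. Together with \eqref{eq:ratios} and \eqref{eq:v}, it yields
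\begin{equation}
\label{eq:increment}
\frac34\cdot\frac{\gamma_{i-1}}{1+\gamma_{i-1}}\ \leq\ E_i^+-E_i\ \leq\ \frac83\cdot\frac{\gamma_{i-1}}{1+\gamma_{i-1}}\qquad(1\leq i\leq d).
\end{equation}
For $i\geq2$ we have $\log(E_{i-1}^+/E_{i-1})=2\log(1+\gamma_{i-1})$ and $\gamma_{i-1}\leq\frac13$. This quantity lies between $2$ and $\frac83$ times $\gamma_{i-1}/(1+\gamma_{i-1})$. Therefore
\begin{equation}
\label{eq:log}
\frac14\log\frac{E_{i-1}^+}{E_{i-1}}\ \leq\ E_i^+-E_i\ \leq\ \frac43\log\frac{E_{i-1}^+}{E_{i-1}}\qquad(2\leq i\leq d).
\end{equation}
The penalty does not appear in \eqref{eq:log}, and all three expressions telescope over the iterations.

Let $e_i(k)$ be the value of $E_i^+/4$ in iteration $k$. Sum \eqref{eq:log}, and also \eqref{eq:increment} for $i=1$, over the first $k$ iterations. Since $\gamma_0=\mu v_0\geq\mu/2$, we obtain
\begin{align}
1+\frac{3}{32}\sum_{j=1}^k\frac{\mu_j}{1+\mu_j}\ &\leq\ e_1(k)\ \leq\ 1+\frac{2k}{3},\label{eq:e1}\\
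1+\frac1{16}\log e_{i-1}(k)\ &\leq\ e_i(k)\ \leq\ 1+\frac13\log e_{i-1}(k)\qquad(2\leq i\leq d).\label{eq:ei}
\end{align}
Since $S_{d-1}/S_d=1+E_d^+$, formula \eqref{eq:readout} shows that the $t$-component of $x_k$ is
\begin{equation}
\label{eq:t}
t_k=\frac{1}{1+\big(1+4e_d(k)\big)^2}.
\end{equation}

The sum in \eqref{eq:e1} diverges because $\sum_k\mu_k=\infty$. Hence $e_i(k)\to\infty$ for every $i$. By \eqref{eq:v}, \eqref{eq:readout} and \eqref{eq:t}, we have $v\to(1,0,\ldots,0)$, $\pi\to0$ and $t_k\to0$. So $x_k$ converges to an optimal point $\bar x$, and $\norm{x_k-\bar x}_2\geq t_k$. The bounds \eqref{eq:e1} and \eqref{eq:ei} give $1\leq e_d(k)\leq L_d(k)$, and \eqref{eq:slow} follows from \eqref{eq:t}.

Finally, suppose that $t_k\leq1/82$. Then $e_d(k)\geq2$. Whenever $i\geq 2$ and $e_i(k)\geq2$, inequality \eqref{eq:ei} gives
\[
e_{i-1}(k)\geq\exp\big(3(e_i(k)-1)\big)\geq2^{e_i(k)}.
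\]
Hence $e_1(k)\geq\tow(d)\geq4$, and \eqref{eq:e1} implies $k\geq\frac32(\tow(d)-1)\geq\tow(d)$.
\end{proof}

The data of $(P_d)$ are rational numbers with $\cO(d)$ bits each. Thus no tower of exponentials of fixed height in the input size bounds the number of iterations needed to come within $1/82$ of the limit.

\subsection{Divergence of the primal iterates}
In this section $m=2$, $y^*=(1,1)$, and $\Omega=[0,1]$ with variable $t$. We write $z_k=(a_k,c_k)$ and $\beta_k:=\mu_k/\mu_{k-1}$. Both examples lead to the following scalar recursion.

\begin{lemma}
\label{lem:scalar}
Let $r\in\{1,2\}$. Suppose that $X_k>0$, $0\leq\eta_k\to0$, $\beta_k\to\beta>1$, and
\begin{equation}
\label{eq:scalar}
X_k\big(1+X_k(1+\eta_k)\big)^r=\beta_kX_{k-1}.
\end{equation}
Then $X_k\to X:=\beta^{1/r}-1$. Suppose further that $\log(\beta_k/\beta)=(-1)^k\delta_k$, where $\delta_k>0$, $\delta_{k-1}/\delta_k\to1$ and $\eta_k=o(\delta_k)$. Then
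\[
\log\frac{X_k}{X}=(-1)^k\delta_k\Big(\frac{1}{1+\Gamma_r}+o(1)\Big),\qquad \Gamma_r:=1+r\big(1-\beta^{-1/r}\big).
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

Fix $B\geq4$, and let $\kappa:=1+\sqrt B\geq3$. Let $(P'_B)$ be the problem with $M=2\kappa$ and the three terms
\[
(1,\,4,\,1),\qquad(1,\,6,\,2\kappa(1-t)),\qquad(2,\,3,\,\kappa t).
\]
Here $f(a,c)=\frac14a^4+\frac\kappa3\max\{a^6,|c|^3\}$. The dual iterates will stay on the curved ridge $c=a^2$. The value of $t$ that keeps them there depends on the length of the dual step.

\begin{theorem}
\label{thm:iff}
Apply \eqref{eq:alm} to $(P'_B)$ with $0<\mu_1\leq B$ and $1\leq\beta_k\leq B$ for all $k\geq2$. Then every subproblem has a unique solution, and $\{x_k\}$ converges if, and only if, $\theta_k:=\mu_k/(\mu_1+\dots+\mu_k)$ converges.
\end{theorem}
\begin{proof}
For positive $(a,c)$, the equations in \eqref{eq:rec} read
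\begin{equation}
\label{eq:ridge}
a_k=a\Big(1+\mu_ka^2\big(1+2\kappa(1-t)a^2\big)\Big),\qquad c_k=c\,(1+\mu_k\kappa tc).
\end{equation}
The second equation determines $t$ from $c=c_{k+1}$. By Lemma~\ref{lem:iter}, the subproblem solution is unique.

We claim that for all $k$,
\begin{equation}
\label{eq:ind}
c_k=a_k^2,\qquad \mu_ka_k^2\leq(\kappa-2)B=(\kappa-2)(\kappa-1)^2.
\end{equation}
This holds for $k=1$. Assume it for some $k$. For each $t\in[0,1]$, the equations \eqref{eq:ridge} have unique positive solutions $a(t)$ and $c(t)$, which are continuous in $t$. At $t=0$ we have $c(0)=a_k^2>a(0)^2$. At $t=1$, the number $H=\mu_ka(1)^2$ satisfies $H(1+H)^2=\mu_ka_k^2$, so $H\leq\kappa-2$. Therefore
\[
a(1)^2\big(1+\mu_k\kappa\,a(1)^2\big)=a(1)^2(1+\kappa H)\geq a(1)^2(1+H)^2=c_k,
\]
which implies $c(1)\leq a(1)^2$. Hence $c(t)=a(t)^2$ for some $t\in[0,1]$. At such a point $\Omega(a,c)=[0,1]$, so we have found the solution of \eqref{eq:rec}. Thus $c_{k+1}=a_{k+1}^2$. Define
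\[
H_k:=\mu_ka_{k+1}^2,\qquad\eta_k:=2\kappa(1-t_k)a_{k+1}^2,\qquad h_k:=H_k(1+\eta_k),
\]
so that $a_k=a_{k+1}(1+h_k)$. Then $H_k(1+H_k)^2\leq\mu_ka_k^2$, which gives $H_k\leq\kappa-2$. Hence $\mu_{k+1}a_{k+1}^2\leq BH_k\leq(\kappa-2)B$, and \eqref{eq:ind} is proved.

Since $\sum_k\mu_k=\infty$, we have $a_k\to0$ and $\eta_k\to0$. The second equation in \eqref{eq:ridge} now says that $(1+h_k)^2=1+\kappa t_kH_k$. Hence
\begin{equation}
\label{eq:tH}
\kappa t_k=(1+\eta_k)(2+h_k)=2+H_k+o(1).
\end{equation}
So $\{x_k\}$ converges exactly when $\{H_k\}$ does. The definitions also give
\begin{equation}
\label{eq:H}
H_k(1+h_k)^2=\beta_kH_{k-1},\qquad \frac{1}{a_{k+1}^{2}}-\frac{1}{a_k^{2}}=\mu_k\,\frac{(1+\eta_k)(2+h_k)}{(1+h_k)^2}.
\end{equation}
The last fraction lies between two positive constants. Summing over $k$, we see that the same is true of $a_{k+1}^2(\mu_1+\dots+\mu_k)=H_k/\theta_k$. In particular, $H_k\to0$ if, and only if, $\theta_k\to0$.

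For positive limits we use the identity
\begin{equation}
\label{eq:theta}
\theta_k^{-1}=1+\beta_k^{-1}\theta_{k-1}^{-1}.
\end{equation}
If $H_k\to H>0$, then $\beta_k\to(1+H)^2>1$ by \eqref{eq:H}. The recursion \eqref{eq:theta} is then eventually a contraction with convergent coefficients, so $\theta_k$ converges. Conversely, suppose that $\theta_k\to\theta>0$. By \eqref{eq:theta}, $\theta^{-1}\geq1+B^{-1}$ and $\beta_k\to(1-\theta)^{-1}>1$. Lemma~\ref{lem:scalar} with $r=2$ shows that $H_k$ converges.
\end{proof}

For example, the iterates diverge if the penalty is doubled at every second iteration. Divergence also occurs under the usual adaptive rule, which goes back to Powell~\cite{Pow}; see also \cite{Ber}. Given $\beta>1$ and $\tau\in(0,1)$, this rule sets $\mu_2=\mu_1$ and, for $k\geq2$,
\begin{equation}
\label{eq:rule}
\mu_{k+1}=\begin{cases}\mu_k,&\mbox{if }\norm{Ax_k-b}_2\leq\tau\norm{Ax_{k-1}-b}_2,\\ \beta\mu_k,&\mbox{otherwise.}\end{cases}
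\end{equation}
Customary values are $\beta=10$ and $\tau=1/4$.

\begin{corollary}
\label{cor:rule}
Apply \eqref{eq:alm} and \eqref{eq:rule} to $(P'_B)$ with $0<\mu_1\leq B$, $1<\beta\leq B$, and $\beta^{-3/2}<\tau<1$. Then $\mu_k\to\infty$ and $\{x_k\}$ does not converge.
\end{corollary}
\begin{proof}
The penalties satisfy the hypotheses of Theorem~\ref{thm:iff}. In the notation of its proof,
\[
\norm{Ax_k}_2=\frac{\norm{z_k-z_{k+1}}_2}{\mu_k}=\frac{a_k-a_{k+1}}{\mu_k}\sqrt{1+(a_k+a_{k+1})^2}=a_{k+1}^3\,(1+o(1)).
\]
Hence $\norm{Ax_k}_2/\norm{Ax_{k-1}}_2=(1+H_k)^{-3}+o(1)$.

Suppose that $H_k\to0$. Then this ratio tends to $1$, so $\beta_k=\beta$ for all large $k$. Lemma~\ref{lem:scalar} gives $H_k\to\sqrt\beta-1>0$, a contradiction. Bounded penalties would give $\theta_k\to0$ and hence $H_k\to0$. Therefore $\mu_k\to\infty$.

Suppose instead that $H_k\to H>0$. By \eqref{eq:H}, $\beta_k\to(1+H)^2>1$. Since $\beta_k\in\{1,\beta\}$, we get $\beta_k=\beta=(1+H)^2$ for all large $k$. The ratio of infeasibilities then tends to $\beta^{-3/2}<\tau$, so \eqref{eq:rule} eventually gives $\beta_k=1$. This is again a contradiction. Thus $\{H_k\}$ diverges, and so does $\{x_k\}$ by \eqref{eq:tH}.
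\end{proof}

On $(P'_B)$, the geometric penalties allowed in Theorem~\ref{thm:iff} give convergence. We now show that on another problem even a very small departure from a geometric sequence gives divergence. Fix $\beta>1$, and now let $\kappa:=1+\sqrt\beta$. Let $(P''_\beta)$ be the problem with $M=2\kappa^4$ and the four terms
\[
(1,\,4,\,1),\qquad(2,\,3,\,1),\qquad(1,\,8,\,2\kappa^4(1-t)),\qquad(2,\,4,\,t).
\]
Here $f(a,c)=\frac14a^4+\frac13|c|^3+\frac14\max\{\kappa^4a^8,c^4\}$. The ridge $c=\kappa a^2$ is now too weak to hold the dual iterates, and $t$ records on which side of it they lie.

\begin{theorem}
\label{thm:perturb}
Let $\mu_0>0$, and let $\epsilon_k>0$ satisfy $\epsilon_k\to0$ and $\epsilon_{k+1}/\epsilon_k\to1$. Apply \eqref{eq:alm} to $(P''_\beta)$ with $\mu_k=\beta^k\mu_0\exp((-1)^k\epsilon_k)$. Then every subproblem has a unique solution. Moreover, $t_k=1$ for all large even $k$, and $t_k=0$ for all large odd $k$.
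\end{theorem}
\begin{proof}
Put $H_k:=\mu_ka_{k+1}^2$ and $G_k:=\mu_kc_{k+1}$. The equations in \eqref{eq:rec} read
\[
a_k=a_{k+1}\big(1+H_k(1+\eta_k)\big),\qquad c_k=c_{k+1}\big(1+G_k(1+\eta_k')\big),
\]
where $\eta_k=2\kappa^4(1-t_k)a_{k+1}^4$ and $\eta_k'=t_kc_{k+1}$. The second equation determines $t_k$, so the subproblem solution is unique.

The sequence $\{H_k\}$ satisfies \eqref{eq:scalar} with $r=2$, and $\{G_k\}$ satisfies it with $r=1$ and $\eta_k'$ in place of $\eta_k$. By Lemma~\ref{lem:iter}, both $\eta_k$ and $\eta_k'$ tend to zero. Lemma~\ref{lem:scalar} gives $H_k\to\sqrt\beta-1$ and $G_k\to\beta-1$. It follows that $G_k/H_k\to\kappa$, and that $\eta_k$ and $\eta_k'$ are $\cO(\beta^{-k})$.

We have $\log(\beta_k/\beta)=(-1)^k\delta_k$ with $\delta_k:=\epsilon_k+\epsilon_{k-1}$. Since $\delta_{k-1}/\delta_k\to1$, also $\beta^{-k}=o(\delta_k)$. The second part of Lemma~\ref{lem:scalar} therefore gives
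\[
\log\frac{c_{k+1}}{\kappa a_{k+1}^2}=\log\frac{G_k}{\beta-1}-\log\frac{H_k}{\sqrt\beta-1}
=(-1)^k\delta_k\Big(\frac1{1+\Gamma_1}-\frac1{1+\Gamma_2}+o(1)\Big).
\]
Here $\Gamma_2-\Gamma_1=(1-\beta^{-1/2})^2>0$. So for large $k$ the difference $c_{k+1}-\kappa a_{k+1}^2$ has the sign of $(-1)^k$. Since $\Omega(a,c)=\{1\}$ for $c>\kappa a^2$ and $\Omega(a,c)=\{0\}$ for $0<c<\kappa a^2$, the result follows.
\end{proof}

The theorem applies to $\epsilon_k=\epsilon k^{-q}$ for any $\epsilon>0$ and $q>0$. If $2\epsilon<\log\beta$, these penalties are increasing, as ALCC requires.

\section{Conclusion}
The multipliers and the primal iterates of the augmented Lagrangian method can behave very differently, even on regular SOCPs with unique subproblem solutions. The primal iterates can diverge under increasing penalties, including those of the classical adaptive rule. When they converge, the number of iterations needed to reach a fixed neighborhood of the limit can be a tower whose height grows linearly with the number of variables, however the nonsummable penalties are chosen.

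Two questions remain. We do not know whether the iterates can diverge on an SOCP with unique subproblem solutions when the penalties are exactly geometric or constant; for those penalties we have proved only the lower bound of Theorem~\ref{thm:tower}. Also, our examples keep all cone constraints in $\chi$, and we have not treated formulations in which those constraints are dualized too.

\appendix
\section{Proofs of technical results}
\label{app}

\subsection*{Proof of Lemma~\ref{lem:lift}}
$\mbox{}$
\begin{proof}
A point $(u,s,w)$ lies in $\cQ_3$ if, and only if, there are $r$ and $v$ with
\[
|u|\leq r,\qquad (r,s,v)\in\cQ_2,\qquad (v,r,w)\in\cQ_2.
\]
Indeed, these constraints give $r^4\leq s^2v^2\leq s^2rw$, and hence $r^3\leq s^2w$. Conversely, take $r=(s^2w)^{1/3}$ and $v=\sqrt{rw}$. Similarly, $(u,s,w)\in\cQ_{2q}$ if, and only if, there is $v$ with
\[
(u,s,v)\in\cQ_2,\qquad(v,s,w)\in\cQ_q.
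\]
Applying this with $q=2,3,4$ gives the remaining cones.

In the first system $0\leq r\leq(s^2w)^{1/3}$ and $0\leq v\leq\sqrt{rw}$. In the second, $0\leq v\leq(s^{q-1}w)^{1/q}$. These bounds prove the claims on boundedness and convergence, and they show that all auxiliary variables vanish when $s=0$. Now let $s>0$, and suppose that the inequality defining the cone is an equality. In the first system this forces $r=|u|$ and $v=r^2/s$. In the second it forces $v=u^2/s$ and $v^q=s^{q-1}w$, so the remaining auxiliary variables are unique by induction.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:scalar}}
$\mbox{}$
\begin{proof}
Let $\xi_k:=\log(X_k/X)$ and
\[
\Psi(\xi):=\xi+r\log\frac{1+Xe^{\xi}}{1+X}.
\]
Take logarithms in \eqref{eq:scalar} and use $(1+X)^r=\beta$. This gives
\begin{equation}
\label{eq:Psi}
\Psi(\xi_k)=\xi_{k-1}+\log\frac{\beta_k}{\beta}-\rho_k,\qquad
\rho_k:=r\log\Big(1+\frac{X_k\eta_k}{1+X_k}\Big)\in[0,r\eta_k].
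\end{equation}
The function $\Psi(\xi)-\xi$ is strictly increasing and vanishes at $0$. So for each $\epsilon>0$ there is $\nu>0$ such that $|\Psi(\xi)|\geq|\xi|+2\nu$ whenever $|\xi|\geq\epsilon$. By \eqref{eq:Psi}, $|\xi_k|\leq\max\{\epsilon,|\xi_{k-1}|-\nu\}$ for all large $k$. Hence $\limsup_k|\xi_k|\leq\epsilon$. Since $\epsilon$ is arbitrary, $\xi_k\to0$.

For the second claim, note that $\Psi'(0)=\Gamma_r>1$, so $\Psi(\xi_k)=(\Gamma_r+o(1))\xi_k$. With $\zeta_k:=(-1)^k\xi_k/\delta_k$, equation \eqref{eq:Psi} becomes
\[
(\Gamma_r+o(1))\,\zeta_k=-(1+o(1))\,\zeta_{k-1}+1+o(1).
\]
Since $\Gamma_r>1$, the sequence $\{\zeta_k\}$ is bounded. With $\zeta:=1/(1+\Gamma_r)$, we then have $\Gamma_r(\zeta_k-\zeta)=-(\zeta_{k-1}-\zeta)+o(1)$. Taking the limit superior of the absolute values gives $\zeta_k\to\zeta$.
\end{proof}
\end{document}
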